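# A Hierarchical Neyman-Pearson Lemma with a Sharp Constant for Ordered Severity Categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** When classes are ordered by severity, hierarchical Neyman-Pearson (H-NP) classification bounds the probability of under-classifying each class and minimizes the remaining error. The H-NP umbrella algorithm thresholds a sequence of scores suggested by the binary Neyman-Pearson lemma. That lemma does not cover the resulting multi-class classifier, so it is unclear how much these scores can lose against the best classifier. Here, we determine the worst-case loss. With $\mathcal I$ classes, suitable thresholds meet the control levels $\alpha$ with a remaining error at most $1+\gamma+\cdots+\gamma^{\mathcal I-2}$ times that of any classifier meeting the levels $\gamma\alpha$, for $0<\gamma\le1$. The factor is $\mathcal I-1$ at equal levels, but below $2$ against halved levels, however many classes there are. No fixed formula in the conditional class probabilities has a smaller worst-case factor. Scores tailored to the distribution, but not to the levels, reduce the factor at equal levels to order $\sqrt{\mathcal I}$ and no further. Finally, we give a one-pass algorithm that needs no grid search, controls the under-classification errors with high probability, and satisfies a finite-sample version of the same inequality.

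## 1 Introduction

In disease severity classification, assigning a patient to too mild a category can delay treatment. Assigning too severe a category is less dangerous, but it consumes scarce resources. Wang et al. (2024) formalized this asymmetry as the hierarchical Neyman-Pearson (H-NP) framework and applied it to COVID-19 patient data. The classes $1,\ldots,\mathcal I$ are listed from most to least severe. The user bounds the probability of under-classifying class $i$ by a level $\alpha_i$, and the probability of over-classification is then minimized.

Their umbrella algorithm examines the classes in turn. At step $i$, it assigns label $i$ if the odds of class $i$ against all less severe classes reach a threshold. These odds would be optimal if step $i$ were the only decision. However, the steps interact: a patient labeled severe can no longer be under-classified, whichever class the patient belongs to. The score for one class ignores this benefit to the later classes. The thresholds are therefore chosen jointly, by a grid search whose size is exponential in $\mathcal I$.

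In this study, we ask how much of the loss can remain after the best choice of thresholds. In other words, *is there a hierarchical Neyman-Pearson lemma for these scores?* To our knowledge, the question has not been considered.

We compare the best thresholds at levels $\alpha$ with the best of all classifiers at levels $\gamma\alpha$. The worst-case ratio of their over-classification errors turns out to be exactly
$$1+\gamma+\gamma^2+\cdots+\gamma^{\mathcal I-2}.$$
For two classes this recovers the classical lemma. For many classes, the scores can be far from optimal at equal levels, yet any fixed relative slack in the levels bounds the ratio uniformly in $\mathcal I$. We also show that the scores of Wang et al. (2024) are minimax among all formulas in the conditional class probabilities, and we find the order of the improvement available at equal levels from scores that use the whole distribution.

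A second contribution is algorithmic. Simply skipping the grid search makes the ratio linear in $\mathcal I$ even with slack. The sharp factor is recovered in a single pass if each score is carried forward to the later decisions instead of being discarded.

### 1.1 Optimality in Neyman-Pearson classification

In binary classification, one likelihood ratio is optimal at every level. This justifies the umbrella algorithm of Tong et al. (2018), which trains a score once and calibrates its threshold by an order statistic. For set-valued classifiers with class-specific coverage, the objective separates across classes and the binary lemma again gives an exact solution (Sadinle et al., 2019). The H-NP objective does not separate.

With several constraints, exact solutions are described by Lagrange multipliers (Dantzig and Wald, 1951). Tian and Feng (2025) estimate the multipliers through cost-sensitive learning and obtain asymptotic optimality with approximate error control under regularity conditions. Their multipliers depend on both the distribution and the levels, so these results do not evaluate a fixed sequence of scores. Joshi et al. (2025) study sequential thresholding under a different family of risk constraints, with the best thresholds for the given scores as the benchmark. Yang et al. (2026) implement the H-NP algorithm for general $\mathcal I$, with the scores of Wang et al. (2024) as the default and with options to truncate or skip the grid search. Neither H-NP paper bounds the remaining error relative to an optimal classifier.

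### 1.2 Covering problems and resource augmentation

Several of our ideas come from approximation algorithms. Comparing with a more tightly constrained optimum goes back to Sleator and Tarjan (1985). Charging costs gradually, and the correspondence between deterministic and randomized charging, are familiar from covering problems (Pitt, 1985; Bar-Yehuda, 2000). The closest precedent is the Landlord caching algorithm of Young (2002). The case $\theta=1$ of our Algorithm 1, with its factor $1/(1-\gamma)$, is a continuous analogue of Landlord and its ratio $k/(k-h+1)$. What is new here is that thresholding the unmodified H-NP scores suffices, together with the exact factor for each $\mathcal I$ and its minimax optimality.

Using one set of scores for all levels resembles universal set cover. For that problem on $n$ elements, Jia et al. (2005) proved an upper bound of order $\sqrt{n\log n}$ and a lower bound of order $\sqrt n$. Our square-root upper bound adapts a greedy construction of Bertsimas and Goyal (2012) and combines it with doubling. Our square-root lower bound uses the standard design formed by low-degree polynomials (Nisan and Wigderson, 1994).

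Section 2 states the population-level results, and Section 3 gives the algorithm and its finite-sample guarantee. All proofs are in the Appendix.

## 2 A hierarchical Neyman-Pearson lemma

### 2.1 Errors, scores and cascades

Let $(X,Y)$ be a random pair with $Y\in[\mathcal I]=\{1,\ldots,\mathcal I\}$, and put $m=\mathcal I-1$. As in the classical lemma, we allow random tie-breaking. We append to the features an independent variable $V$, uniform on $(0,1)$, and regard it as part of $X$. The law $\mu$ of $X$ then has no atoms. All integrals are with respect to $\mu$.

Write $P_i=\mathbb P(\cdot\mid Y=i)$, $\pi_i=\mathbb P(Y=i)>0$, and
$$\eta_i(x)=\mathbb P(Y=i\mid X=x),\qquad W_i(x)=\sum_{j>i}\eta_j(x).$$
Thus $W_1\ge\cdots\ge W_{\mathcal I}=0$. For a classifier $\phi$, let $W_\phi(x)=W_{\phi(x)}(x)$. Its under-classification errors and its remaining error are
$$R_{i\star}(\phi)=P_i(\phi(X)>i),\quad i\in[m],\qquad R^c(\phi)=\mathbb P(\phi(X)<Y)=\int W_\phi .$$
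We call $\phi$ *$\alpha$-feasible* if $R_{i\star}(\phi)\le\alpha_i$ for all $i\in[m]$.

A *cut* of a score $S_i$, with values in $[-\infty,\infty]$, is a set
$$\{S_i>t\}\cup\{S_i=t,\ V\ge v\},\qquad t\in[-\infty,\infty],\ v\in[0,1].$$
The cuts of one score are nested. Given scores $S=(S_1,\ldots,S_m)$ and a cut $G_i$ of each, the corresponding *$S$-cascade* assigns the smallest $i$ with $x\in G_i$, and assigns $\mathcal I$ if there is none. We compare
$$R_S(\alpha)=\inf\{R^c(\phi):\phi\text{ is an $\alpha$-feasible $S$-cascade}\}$$
with the oracle error $R^*(\alpha)$, which is the same infimum over all $\alpha$-feasible classifiers.

The scores of Wang et al. (2024), evaluated at the true probabilities, are
$$T_i=\eta_i/W_i,\qquad i\in[m],\tag{1}$$
with $T_i=\infty$ where $W_i=0$. Their first score is $\eta_1$, which has the same cuts as our $T_1$. Hence $R_T(\alpha)$ is the population-level target of a full search over thresholds.

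### 2.2 An oracle inequality for the H-NP scores

For $\gamma\in(0,1]$, define
$$\rho_0=0,\qquad \rho_k=\rho_k(\gamma)=1+\gamma+\cdots+\gamma^{k-1}=1+\gamma\rho_{k-1}.$$
The following lemma describes one step of a cascade. In it, $G$ is a likelihood ratio region, and $B$ is a competing region that misses at most $\gamma$ times as much of the class under consideration.

**Lemma 1.** *Let $f,w,w^*\ge0$ be integrable, $t\in(0,\infty)$ and $\gamma\in(0,1]$. Suppose that $f\ge tw$ on $G$, that $f\le tw$ and $w>0$ on $G^c$, that $w\le w^*$ on $B$, and that*
$$\int_{B^c}f\le\gamma\int_{G^c}f .$$
*Let $s_\theta=1$ on $G$ and $s_\theta=\theta f/(tw)$ on $G^c$. Then*
$$\int s_\theta w+\rho\int(1-s_\theta)w^*\le(1+\gamma\rho)\int w^*\tag{2}$$
*in each of the following cases:*

*a) $\theta=1-\gamma$, $\rho\ge0$ and $(1-\gamma)\rho\le1$;*

*b) $\theta=1$, $\gamma<1$ and $\rho=1/(1-\gamma)$.*

The function $s_\theta$ is the probability of belonging to a cut whose threshold has been lowered at random. Applying Eq (2) at each step gives our main result.

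**Theorem 1** (Hierarchical NP lemma). *For every distribution of $(X,Y)$, every $\alpha\in(0,1)^m$ and every $\gamma\in(0,1]$,*
$$R_T(\alpha)\le\big(1+\gamma+\cdots+\gamma^{\mathcal I-2}\big)\,R^*(\gamma\alpha).\tag{3}$$

**Remark 1.**

a) At equal levels, Eq (3) reads $R_T(\alpha)\le(\mathcal I-1)R^*(\alpha)$. For $\gamma<1$ it gives $R_T(\alpha)\le R^*(\gamma\alpha)/(1-\gamma)$ for every $\mathcal I$. For instance, suppose some classifier keeps all under-classification errors below $5\%$ and over-classifies $8\%$ of patients. Then some $T$-cascade keeps them below $10\%$ and over-classifies at most $12\%$ with three classes, and at most $16\%$ with any number of classes.

b) The proof supplies thresholds without a search. At step $i$, find the cut that just meets the $i$-th constraint given the earlier cuts. Keep it with probability $\gamma$, and otherwise multiply its threshold by an independent uniform variable on $(0,1)$. This random cascade is always $\alpha$-feasible, and its expected remaining error is at most the right side of Eq (3).

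### 2.3 Comparison with other scores

One might hope to improve on Eq (1) by a formula that rewards observations which are likely under several constrained classes at once. We call $g=(g_1,\ldots,g_m)$ a *scoring formula* if each $g_i$ maps the probability simplex to $[-\infty,\infty]$. It produces the scores $g_i(\eta_1(x),\ldots,\eta_{\mathcal I}(x))$, and we write $R_g$ for the corresponding error. No continuity or monotonicity is assumed.

**Theorem 2.** *Fix $\gamma\in(0,1]$ and $\alpha\in(0,1/2]^m$. Let $g$ be any scoring formula, which may depend on $\gamma$ and $\alpha$. If*
$$R_g(\alpha)\le K\,R^*(\gamma\alpha)$$
*for every distribution whose original features take finitely many values, then $K\ge\rho_m(\gamma)-\alpha_m$.*

Letting $\alpha_m\to0$ and using Theorem 1, we obtain
$$\min_g\ \sup_{\alpha}\ \sup_{(X,Y)}\ \frac{R_g(\alpha)}{R^*(\gamma\alpha)}=1+\gamma+\cdots+\gamma^{\mathcal I-2},\tag{4}$$
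with the convention $0/0=0$. The formula in Eq (1) attains this minimum for all $\gamma$ simultaneously.

A scoring formula sees the distribution only through $\eta(x)$. We next allow the scores to depend on the whole distribution. We keep the requirement that they be fixed before the user chooses the levels.

**Theorem 3.**

*a) For every distribution there are scores $S$ such that $R_S(\alpha)\le12\sqrt m\,R^*(\alpha)$ for all $\alpha\in(0,1)^m$.*

*b) For every $m\ge4$ and $\epsilon\in(0,1)$ there is a distribution with the following property. For all scores $S$, some $\alpha\in(0,\epsilon]^m$ satisfies $R_S(\alpha)\ge\frac16\sqrt m\,R^*(\alpha)>0$.*

In other words, separating score construction from the choice of levels costs nothing in the binary problem, but has a worst-case price of order $\sqrt{\mathcal I}$ in the hierarchical one.

### 2.4 An example on the role of the threshold search

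Our examples are built from finitely many *blocks*. A block is one value of the original features, and it carries a weight for each class. The joint distribution is obtained by normalizing the weights. Normalization does not affect ratios, so in these examples we report $R^c$ in units of weight.

A *pure block* carries only one class. A *mixed block* of size $h$ and profile $u\in[0,1]^m$ gives weight $hu_j$ to class $j\le m$ and weight $h$ to class $\mathcal I$. Giving labels in $[m]$ to a fraction $z$ of a mixed block adds between $zh$ and $zh(1+\sum_ju_j)$ to $R^c$. We write $\mathbf e_i$ for the $i$-th unit vector.

Let $\alpha\in(0,1/2]^m$. Take a common block of size $1$ and profile $(\epsilon,\ldots,\epsilon)$. For each $i<m$, add a block $D_i$ of size $\gamma$ and profile $\epsilon\mathbf e_i$, and a pure block that brings the total weight of class $i$ to $\epsilon/\alpha_i$. Label the pure blocks correctly, the common block $1$, and the $D_i$'s $\mathcal I$. This classifier is $\gamma\alpha$-feasible, so $R^*(\gamma\alpha)\le1+m\epsilon$.

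Now skip the search, so that each cut is the smallest one meeting its own constraint. For $i<m$, the score $T_i$ ranks $D_i$ just above the common block, and the $i$-th cut takes all of $D_i$ and stops. The last cut takes a fraction $1-\alpha_m$ of the common block. The remaining error is $\gamma(m-1)+1-\alpha_m$, which is linear in $m$. Table 1 compares this with Eq (4).

| Number of classes $\mathcal I$ | 3 | 6 | 9 | 12 |
|---|---|---|---|---|
| Best thresholds, worst case, $\gamma=1$ | 2 | 5 | 8 | 11 |
| Best thresholds, worst case, $\gamma=1/2$ | 1.5 | 1.938 | 1.992 | 1.999 |
| No search, this example, $\gamma=1/2$ | 1.5 | 3 | 4.5 | 6 |

*Table 1. Remaining error of a $T$-cascade divided by $R^*(\gamma\alpha)$. The last row is the limit as $\epsilon,\alpha_m\to0$.*

## 3 H-NP algorithm without grid search

Suppose a base classification method supplies an estimated probability vector $\widehat\eta(x)$, and define $\widehat W_i$ and $\widehat T_i$ accordingly. For $i\in[m]$, let $\mathcal S_{it}$ consist of $n_i$ independent class-$i$ observations. These samples are independent of each other and of $\widehat\eta$, and we argue conditionally on $\widehat\eta$. Assume the usual minimum sample size $n_i\ge\log\delta_i/\log(1-\alpha_i)$, where $\delta_i\in(0,1)$, and set
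$$k_i=\max\{k\in[n_i]:\mathbb P(\mathrm{Bin}(n_i,\alpha_i)<k)\le\delta_i\}.$$

Algorithm 1 is a deterministic counterpart of Remark 1b. Apart from ties, it assigns the first label $i$ for which
$$\frac{\widehat T_i(x)}{t_i}+\theta\sum_{l<i}\frac{\widehat T_l(x)}{t_l}\ge1.\tag{5}$$
For $\theta=0$ this has the form of the original H-NP classifier. For $\theta>0$, an observation that nearly passed an earlier threshold needs less evidence to pass a later one.

> **Algorithm 1: One-pass H-NP classifier**
>
> **Input:** $\widehat\eta$; samples $\mathcal S_{it}$; levels $\alpha_i$; tolerances $\delta_i$; weight $\theta\in[0,1]$.
>
> Set $y_0\equiv1$. For $i=1,\ldots,m$:
>
> 1. Set $S_i=\widehat\eta_i/(y_{i-1}\widehat W_i)$, with $S_i=\infty$ where the denominator is $0$.
> 2. Let $(t_i,v_i)$ be the $k_i$-th smallest value of $(S_i,V)$ on $\mathcal S_{it}$, in lexicographic order.
> 3. Let $G_i$ be the union of $\{S_i=\infty\}$ and the cut of $S_i$ at $(t_i,v_i)$.
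> 4. Set $y_i=0$ on $G_i$ and $y_i=y_{i-1}(1-\theta S_i/t_i)$ on $G_i^c$, with $0/0=0$.
>
> **Output:** $\widehat\phi(x)=\min\{i:x\in G_i\}$, or $\mathcal I$ if there is no such $i$.

To state the guarantee, let $\Delta_j=\int|\widehat\eta_j-\eta_j|$ and $\Delta=\frac12\sum_{j\le\mathcal I}\Delta_j$. For $\zeta\in(0,1)$, put
$$\alpha_i^-=\alpha_i-\sqrt{\frac{2\alpha_i}{n_i}}\left(\sqrt{\log\frac1{\delta_i}}+\sqrt{\log\frac m\zeta}\right),\qquad \beta_i(\gamma)=\gamma\alpha_i^--\frac{\Delta_i}{\pi_i}.$$
We take $R^*(\beta)=\infty$ if some $\beta_i$ is negative.

**Theorem 4.** *For every $\widehat\eta$ and $\theta$, Algorithm 1 satisfies $\mathbb P(R_{i\star}(\widehat\phi)>\alpha_i)\le\delta_i$ for all $i\in[m]$. Moreover, with probability at least $1-\zeta$,*
$$R^c(\widehat\phi)\le\rho\,R^*(\beta(\gamma))+(1+\rho)\Delta\tag{6}$$
*in each of the following cases:*

*a) $\theta=1-\gamma$ for a given $\gamma\in(0,1]$, with $\rho=\rho_m(\gamma)$;*

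*b) $\theta=1$, with $\rho=1/(1-\gamma)$, simultaneously for all $\gamma\in(0,1)$.*

**Remark 2.**

a) The theorem needs no margin condition and no continuity of the scores. The base method enters only through its $L^1$ errors.

b) Given the values of $\widehat\eta$, the algorithm takes $O(\sum_in_i(m+\log n_i))$ operations. It needs no additional sample for evaluating candidate thresholds.

c) The error control is the classical argument for sequentially chosen order statistics (Wald, 1943; Tong et al., 2018). The contribution of Theorem 4 is Eq (6).

## 4 Discussion

The H-NP scores are not optimal in the sense of the binary lemma, but they satisfy a sharp approximate version of it, and no other formula has a better worst case. The results also identify what the threshold search accomplishes. Covering an early class more than its own constraint requires can serve many later classes at once. This is what keeps the factor bounded as $\mathcal I$ grows, and Eq (5) obtains the same bound in one pass.

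Our conclusions concern the worst case, and the loss on a particular dataset may be much smaller. Theorem 1 describes the best population-level thresholds rather than the output of an empirical grid search. Theorem 4 gives a constant-factor guarantee and does not claim convergence to the oracle error.

Two questions remain open. The constants in Theorem 3 are far apart, and its upper bound improves on Theorem 1 only for large $\mathcal I$, so the exact value for three classes would be of interest. We also do not know whether scores tailored to the distribution can improve the order $1/(1-\gamma)$ when the number of classes is unbounded.

## Appendix A: Proofs of the main results

### A.1 Proof of Lemma 1

Note that $s_1w=\min(w,f/t)$ and $s_{1-\gamma}=s_1-\gamma s_1\mathbf 1_{G^c}$. Therefore
$$\int s_{1-\gamma}w=\int s_1w-\frac\gamma t\int_{G^c}f\le\int s_1w-\frac1t\int_{B^c}f\le\int_Bs_1w\le\int s_1w^*.\tag{S.1}$$
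Also $s_{1-\gamma}\ge(1-\gamma)s_1$ and $0\le s_1\le1$.

In case a), the left side of Eq (2) is thus at most
$$\int\big[\rho+s_1\{1-(1-\gamma)\rho\}\big]w^*\le(1+\gamma\rho)\int w^*.$$

In case b), Eq (S.1) gives $\int s_1w\le\rho\int s_{1-\gamma}w\le\rho\int s_1w^*$. This is Eq (2), since $1+\gamma\rho=\rho$. ∎

### A.2 Proof of Theorem 1

Let $\psi$ be $\gamma\alpha$-feasible. We choose cuts $G_i$ of $T_i$ in turn. Write $A_i=(G_1\cup\cdots\cup G_i)^c$, with $A_0$ the whole space. We will arrange that $P_i(A_i)\le\alpha_i$ and
$$\int_{A_{i-1}\cap G_i}W_i+\rho_{m-i}\int_{A_i}W_\psi\le\rho_{m-i+1}\int_{A_{i-1}}W_\psi.\tag{S.2}$$
The resulting cascade $\phi$ is $\alpha$-feasible. Summing Eq (S.2) over $i$ gives $R^c(\phi)\le\rho_mR^c(\psi)$, and taking the infimum over $\psi$ proves the theorem.

Fix $i$ and put $A=A_{i-1}$.

**Case 1:** $P_i(A\cap\{W_i>0\})\le\alpha_i$. Take $G_i=\{T_i=\infty\}=\{W_i=0\}$. The first term of Eq (S.2) vanishes, and $\rho_{m-i}\le\rho_{m-i+1}$.

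**Case 2:** $P_i(A\cap\{W_i>0\})>\alpha_i$. The pair $(T_i,V)$ has no atoms, so some cut $N$ satisfies $P_i(A\setminus N)=\alpha_i$. Its threshold $t$ is finite by the case assumption. It is positive because $P_i(T_i=0)=0$.

Apply Lemma 1a with
$$f=\eta_i,\quad w=\mathbf 1_AW_i,\quad w^*=\mathbf 1_AW_\psi,\quad G=N\cup A^c,\quad B=\{\psi\le i\},\quad\rho=\rho_{m-i}.$$
The hypotheses hold because $W_i\le W_\psi$ on $B$ and
$$\int_{B^c}f=\pi_iR_{i\star}(\psi)\le\gamma\pi_i\alpha_i=\gamma\int_{G^c}f.$$

Let $G_i$ equal $N$ with probability $\gamma$, and $\{T_i\ge Ut\}$ with probability $1-\gamma$, where $U$ is uniform on $(0,1)$. Every realization contains $N$, so $P_i(A_i)\le\alpha_i$. A point $x\in A$ lies in $G_i$ with probability $s_{1-\gamma}(x)$. By Fubini's theorem, Eq (2) says that Eq (S.2) holds in expectation. Hence it holds for some realization. ∎

The law of $G_i$ does not involve $\psi$, so summing the expected inequalities also proves Remark 1b.

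### A.3 Proof of Theorem 2

We may assume $0\le K<\infty$. We use the blocks of Section 2.4. On a mixed block, $\eta$ depends only on the profile $u$, and we write $g_i(u)$ for the $i$-th score there.

Two facts about a cut of this score will be used. If $g_i(u')>g_i(u)$ and the cut contains a positive fraction of a block with profile $u$, then it contains every block with profile $u'$. If $g_i(u')=g_i(u)$, it contains equal fractions of the two blocks.

**Step 1: the formula respects large differences in odds.** Put $H=8K+1$ and $L=\max\{m,H/(\gamma\min_j\alpha_j)\}$. We claim that for each $i\in[m]$,
$$u,u'\in[0,L^{-i}]^m,\quad u_i>0,\quad u_i\ge Lu_i'\quad\Longrightarrow\quad g_i(u)>g_i(u').\tag{S.3}$$
Otherwise, take the least $i$ for which this fails, with witnesses $u,u'$. Form a distribution from the following blocks:

- a block $C$ of size $1$ and profile $u$;
- a block $C'$ of size $H$ and profile $u'$;
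- for each $l<i$, a block $E_l$ of size $H$ and profile $L^{-l}\mathbf e_l$;
- for each $j\in[m]\setminus\{i\}$, a pure block holding at least a fraction $1-\gamma\alpha_j$ of class $j$.

Label the pure blocks correctly, $C$ as $1$, and the rest as $\mathcal I$. The $i$-th under-classification error is at most $H/L\le\gamma\alpha_i$, so this classifier is $\gamma\alpha$-feasible. Hence $R^*(\gamma\alpha)\le1+m/L\le2$.

Class $i$ has total weight at most $\frac32u_i$, and $\alpha_i\le\frac12$. So in any $\alpha$-feasible cascade, $G_1\cup\cdots\cup G_i$ contains at least a quarter of $C$. If some $G_l$ with $l<i$ contains a positive fraction of $C$, then it contains $E_l$, by Eq (S.3) for $l$. If not, $G_i$ contains at least a quarter of $C$, and hence at least a quarter of $C'$. Either way $R_g(\alpha)\ge H/4>2K$, a contradiction.

**Step 2: profiles that mislead every score.** Let $0<\epsilon<L^{-m}$. We find a profile $u\in(0,\epsilon]^m$ and profiles $u^1,\ldots,u^{m-1}$ such that
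$$g_i(u^i)>g_i(u),\qquad u_i<u^i_i<(1+\epsilon)^2u_i,\qquad u^i_j\le2L\epsilon\,u_j\quad(j\ne i).\tag{S.4}$$
For $m=1$, take $u=\epsilon$. For $m\ge2$, an integer $M$ and $k\in[M]^m$, define
$$Q(k)=\prod_j[0,\epsilon^{k_j}],\qquad\varphi_i(k)=\inf\{u'_i:u'\in Q(k),\ g_i(u')\ge g_i(\epsilon^{k_i}\mathbf e_i)\}.$$
By Eq (S.3), $\epsilon^{k_i}/L\le\varphi_i(k)\le\epsilon^{k_i}$. Call $\lfloor\log_{1+\epsilon}(\epsilon^{k_i}/\varphi_i(k))\rfloor$ the $i$-th color of $k$. It takes at most $J=1+\log_{1+\epsilon}L$ values.

For each $i$, the lines in direction $\sum_{j\ne i}\mathbf e_j$ split $[M]^m$ into at most $mM^{m-1}$ parts. On each line, at most $J$ points are the last of their $i$-th color. So if $M>m^2J$, some $k$ is not such a last point for any $i$. For this $k$ and each $i$, there is a point $k^i$ with the same $i$-th color, with $k^i_i=k_i$, and with $k^i_j>k_j$ for $j\ne i$.

Set $u_j=\varphi_j(k)/(1+\epsilon)$ for all $j$. Then $u\in Q(k)$ and $u_i<\varphi_i(k)$, so $g_i(u)<g_i(\epsilon^{k_i}\mathbf e_i)$. Equality of colors gives
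$$u_i<\varphi_i(k^i)<(1+\epsilon)^2u_i.$$
By the definition of $\varphi_i(k^i)$, some $u^i\in Q(k^i)$ has the first two properties in Eq (S.4). The third follows from $u^i_j\le\epsilon^{k_j+1}\le\epsilon L(1+\epsilon)u_j$.

**Step 3: the extremal distribution.** In this step, the constants in $O(\epsilon)$ depend only on $m$, $L$ and $\gamma$.

Take a block $C$ of size $1$ and profile $u$. For each $i<m$, take a block $D_i$ of size $\gamma\rho_{m-i}$ and profile $u^i$. Let $d_iu_i$ be the total weight of class $i$ in $D_1,\ldots,D_{m-1}$. By Eq (S.4),
$$\gamma\rho_{m-i}\le d_i\le\gamma\rho_{m-i}+O(\epsilon),\qquad i\in[m].$$
For $i<m$, add a pure block that brings the total weight of class $i$ to $d_iu_i/(\gamma\alpha_i)$. This is possible because $d_i\ge\gamma$ and $\alpha_i\le\frac12$ imply $d_i/(\gamma\alpha_i)\ge1+d_i$.

Label the pure blocks correctly, $C$ as $1$, and the $D_i$'s as $\mathcal I$. The under-classification errors are $\gamma\alpha_i$ for $i<m$ and $O(\epsilon)$ for $i=m$. Hence $R^*(\gamma\alpha)\le1+m\epsilon$ for small $\epsilon$.

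Now consider an $\alpha$-feasible cascade. The constraint on class $m$ forces its cuts to contain a fraction at least $1-\alpha_m-O(\epsilon)$ of $C$. Let $l$ be the first index whose cut contains a positive fraction of $C$. If $l<m$, this cut contains all of $D_l$, by Eq (S.4).

For $i<l$, the set $G_1\cup\cdots\cup G_i$ misses class-$i$ weight at most $d_iu_i/\gamma$. Within the mixed blocks, it therefore contains class-$i$ weight at least
$$(1+d_i-d_i/\gamma)u_i\ge\{1-(1-\gamma)\rho_{m-i}-O(\epsilon)\}u_i=\{\gamma^{m-i}-O(\epsilon)\}u_i.$$
None of this weight lies in $C$, and only $O(\epsilon)u_i$ lies in the blocks $D_j$ with $j\ne i$. So the cuts contain a part of $D_i$ of size at least $\gamma^{m-i}-O(\epsilon)$.

Adding the contributions of these distinct blocks, the remaining error is at least
$$\sum_{i<l}\gamma^{m-i}+\gamma\rho_{m-l}+1-\alpha_m-O(\epsilon)=\rho_m-\alpha_m-O(\epsilon),$$
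whatever the value of $l$. Letting $\epsilon\to0$ gives $K\ge\rho_m-\alpha_m$. ∎

### A.4 Proof of Theorem 3a

Let $p_i(x)$ be the $\mu$-probability that $(T_i,V)$ is lexicographically at least its value at $x$. Then $p_i$ is uniform under $\mu$. Up to null sets, the sets $N_i(z)=\{p_i\le z\}$, $z\in[0,1]$, are the cuts of $T_i$.

For a set $A$ and $a\in[0,1]$, define
$$r_i(A,a)=\min\Big\{\int_GW_i:\ G\subset A,\ P_i(A\setminus G)\le a\Big\}.$$
By the binary NP lemma, the minimum is attained at $G=A\cap N_i(z)$ for some $z$. It is nondecreasing in $A$.

We first show that if $a\le a'=P_i(B^c)$, then
$$r_i(A\setminus B,a)+r_i(A,a')\le r_i(A,a).\tag{S.5}$$
Let $G$ attain the right side. Since $P_i$ has no atoms, there is $H\subset G\setminus B$ with $P_i(H)=\min\{a'-a,P_i(G\setminus B)\}$. Whichever term is smaller, $P_i((A\setminus B)\setminus H)\le a$. Also $P_i(A\setminus(G\setminus H))\le a'$. So $H$ and $G\setminus H$ are admissible for the two terms on the left, which proves Eq (S.5).

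**Step 1: one shared classifier for each budget.** We claim that for each $b>0$ there is a classifier $\xi$ with $R^c(\xi)\le\sqrt m\,b$ and
$$\sum_{i\le m}r_i(\{\xi>i\},R_{i\star}(\psi))\le\sqrt m\,b\qquad\text{whenever }R^c(\psi)\le b.\tag{S.6}$$
Let $a_i=\min\{P_i(G^c):\int_GW_i\le b\}$, which is attained by the binary NP lemma. If $R^c(\psi)\le b$, then $\int_{\{\psi\le i\}}W_i\le b$, and so $R_{i\star}(\psi)\ge a_i$.

Put $\Phi(\xi)=\sum_ir_i(\{\xi>i\},a_i)$. Start from $\xi\equiv\mathcal I$, for which $R^c(\xi)=0$ and $\Phi(\xi)\le mb$. While some $\psi$ violates Eq (S.6), replace $\xi$ by $\min(\xi,\psi)$. This raises $R^c(\xi)$ by at most $b$. By Eq (S.5) with $B=\{\psi\le i\}$, it lowers $\Phi$ by more than $\sqrt m\,b$. Since $\Phi\ge0$, there are fewer than $\sqrt m$ replacements, and the claim follows.

**Step 2: merging all budgets into one set of scores.** For $k\in\mathbb Z$, let $\xi_k$ be the classifier from Step 1 for $b=2^k$. Define
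$$\chi_k=\min_{l\le k}\xi_l,\qquad\sigma_{ik}=\sum_{l\le k}\int_{\{\xi_l=i\}}W_i,\qquad h_{ik}(z)=\int_{N_i(z)\cap\{\chi_k>i\}}W_i.$$
Then
$$R^c(\chi_k)\le\sum_i\sigma_{ik}\le2\sqrt m\,2^k.\tag{S.7}$$
The function $h_{ik}(z)$ vanishes at $z=0$, is continuous and nondecreasing in $z$, and is nonincreasing in $k$. Hence
$$z_{ik}=\max\{z\in[0,1]:h_{ik}(z)\le\sigma_{ik}\}$$
is nondecreasing in $k$, and $h_{ik}(z_{ik})=\sigma_{ik}$ if $z_{ik}<1$. With $\inf\emptyset=\infty$, define the scores
$$S_i(x)=-\min\big\{p_i(x),\ \inf\{z_{il}:\xi_l(x)=i\}\big\}.$$
They do not depend on $\alpha$. For $z\in[z_{ik},1]$, monotonicity of $z_{il}$ in $l$ gives
$$\{S_i\ge-z\}=N_i(z)\cup\bigcup_{l:\,z_{il}\le z}\{\xi_l=i\}.\tag{S.8}$$
For such $z$, we claim that
$$\int_{\{S_i\ge-z\}\cap\{\chi_k>i\}}W_i\le2\bar h-\sigma_{ik},\qquad\text{where }\bar h=\max\{h_{ik}(z),\sigma_{ik}\}.\tag{S.9}$$
If $z=1$, the left side equals $h_{ik}(1)$ and the claim is clear. If $z<1$, the set $N_i(z)$ contributes at most $\bar h$, and the sets in Eq (S.8) with $l\le k$ contribute nothing. Each $l>k$ in Eq (S.8) has $z_{il}<1$, so $\sigma_{il}=h_{il}(z_{il})\le h_{ik}(z)$. Together these sets contribute at most $\bar h-\sigma_{ik}$, which proves Eq (S.9).

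**Step 3: choosing the thresholds.** Let $\psi$ be $\alpha$-feasible with $R^c(\psi)\le2^k$. Put $r_i^*=r_i(\{\chi_k>i\},R_{i\star}(\psi))$, and suppose it is attained by $N_i(z_i^*)$. Since $\chi_k\le\xi_k$, Eq (S.6) gives $\sum_ir_i^*\le\sqrt m\,2^k$.

Let $\phi$ be the cascade with cuts $\{S_i\ge-\max(z_i^*,z_{ik})\}$. By Eq (S.8), we have $\phi\le\chi_k$ and $\{\phi>i\}\subset\{\chi_k>i\}\setminus N_i(z_i^*)$. So $\phi$ is $\alpha$-feasible. For these cuts, $\bar h\le r_i^*+\sigma_{ik}$. Splitting according to whether $\phi=\chi_k$ or $\phi<\chi_k$, Eq (S.7) and (S.9) give
$$R^c(\phi)\le R^c(\chi_k)+\sum_i(2r_i^*+\sigma_{ik})\le6\sqrt m\,2^k.$$
If $R^c(\psi)>0$, choose $k$ with $R^c(\psi)\le2^k<2R^c(\psi)$. If $R^c(\psi)=0$, let $k\to-\infty$. In both cases $R_S(\alpha)\le12\sqrt m\,R^c(\psi)$. ∎

### A.5 Proof of Theorem 3b

By Bertrand's postulate, there is a prime $q$ with $\sqrt m/2<q\le\sqrt m$. Identify the classes $1,\ldots,q^2$ with the points of $\mathbb F_q^2$. Identify each of the $q^3$ polynomials $F$ of degree at most $2$ with its graph, a set of $q$ classes. Each point lies on $q^2$ of these graphs, and the graphs of two distinct polynomials share at most two points.

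For each $F$, take a block $C_F$ of size $1$ and profile $\tau\sum_{i\in F}\mathbf e_i$, where $\tau>0$ is small. Add pure blocks so that each class $i\le m$ has total weight $\tau q^2/\epsilon$. Define levels $\alpha^F$ by
$$\alpha^F_i=\epsilon(1-q^{-2})\ \text{ for }i\in F,\qquad\alpha_i^F=\epsilon\ \text{ otherwise}.$$
Labeling the pure blocks correctly, $C_F$ as $1$, and the rest as $\mathcal I$ is $\alpha^F$-feasible. Hence $R^*(\alpha^F)\le1+q\tau$.

Let $\lambda(D)$ be the weight of class $\mathcal I$ in a set $D$. For any $\alpha^F$-feasible $\phi$, the set $D=\{\phi\le q^2\}$ satisfies $\lambda(D)\le R^c(\phi)$ and
$$\sum_{F'\ni i}\lambda(D\cap C_{F'})\ge1\qquad\text{for each }i\in F.$$
In particular, $R^*(\alpha^F)\ge1$. Summing over the $q$ points of $F$ gives
$$q\le q\,\lambda(D\cap C_F)+2\lambda(D).\tag{S.10}$$

Fix scores $S$. Suppose that every $F$ has an $\alpha^F$-feasible $S$-cascade $\phi_F$ with $R^c(\phi_F)<q/3$, and put $D_F=\{\phi_F\le q^2\}$. The cuts of each score are nested, so $\bigcup_FD_F$ is a union of only $q^2$ cuts, each with $\lambda$-weight below $q/3$. Its total weight is thus below $q^3/3$.

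There are $q^3$ disjoint blocks $C_F$, so some $F$ has $\lambda(D_F\cap C_F)<1/3$. Eq (S.10) then gives $q<q/3+2q/3$, a contradiction.

Hence $R_S(\alpha^F)\ge q/3$ for some $F$. Since $q/3>\sqrt m/6$, the result follows for sufficiently small $\tau$. ∎

### A.6 Proof of Theorem 4

**Error control.** Let $Z_i$ be the $P_i$-probability that $(S_i,V)$ is lexicographically below $(t_i,v_i)$. The score $S_i$ depends only on $\widehat\eta$ and the samples from earlier classes, and $(S_i,V)$ has no atoms. Conditionally on those samples, $Z_i$ is therefore distributed as the $k_i$-th smallest of $n_i$ independent uniform variables. Thus
$$\mathbb P(Z_i>z)=\mathbb P(\mathrm{Bin}(n_i,z)<k_i),\qquad z\in[0,1].\tag{S.11}$$
Since $y_{i-1}=0$ on $G_{i-1}$, the sets $G_i$ increase with $i$, and $\{\widehat\phi>i\}=G_i^c$. So $R_{i\star}(\widehat\phi)\le Z_i$, with equality if $t_i<\infty$. Taking $z=\alpha_i$ in Eq (S.11) proves the first assertion.

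**A lower bound on $Z_i$.** For $0\le z\le a\le1$ with $a>0$, the Chernoff bounds give
$$\max\big\{\mathbb P(\mathrm{Bin}(n,a)\le nz),\ \mathbb P(\mathrm{Bin}(n,z)\ge na)\big\}\le e^{-n(a-z)^2/(2a)}.$$
Suppose $\alpha_i^->0$, and put $a_i=\alpha_i-\sqrt{2\alpha_i\log(1/\delta_i)/n_i}$. By the first bound and the maximality of $k_i$,
$$\mathbb P(\mathrm{Bin}(n_i,\alpha_i)\le n_ia_i)\le\delta_i<\mathbb P(\mathrm{Bin}(n_i,\alpha_i)\le k_i),$$
so $k_i>n_ia_i$. Eq (S.11) and the second bound then give $\mathbb P(Z_i\le\alpha_i^-)\le\zeta/m$. This is trivially true when $\alpha_i^-\le0$.

Hence, with probability at least $1-\zeta$, we have $Z_i>\alpha_i^-$ for all $i$. We work on this event, which does not involve $\gamma$ once $\theta$ is fixed.

**The oracle inequality.** Let $\psi$ be $\beta(\gamma)$-feasible. If there is no such $\psi$, Eq (6) is trivial. Put $c_i=\rho_{m-i}$ in case a) and $c_i=1/(1-\gamma)$ in case b). In both cases $c_0=\rho$ and $c_{i-1}=1+\gamma c_i\ge c_i$. We claim that
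$$\int(y_{i-1}-y_i)\widehat W_i+c_i\int y_i\widehat W_\psi\le c_{i-1}\int y_{i-1}\widehat W_\psi.\tag{S.12}$$

If $t_i=\infty$, then $y_i=y_{i-1}$ on $G_i^c$ and $y_{i-1}\widehat W_i=0$ on $G_i$. The first term vanishes and Eq (S.12) follows.

If $t_i<\infty$, then since $|\gamma\mathbf 1_{G_i^c}-\mathbf 1_{\{\psi>i\}}|\le1$,
$$\gamma\int_{G_i^c}\widehat\eta_i-\int_{\{\psi>i\}}\widehat\eta_i\ \ge\ \pi_i\{\gamma Z_i-R_{i\star}(\psi)\}-\Delta_i>0.$$
In particular, $t_i>0$. So Lemma 1 applies with
$$f=\widehat\eta_i,\quad w=y_{i-1}\widehat W_i,\quad w^*=y_{i-1}\widehat W_\psi,\quad G=G_i,\quad B=\{\psi\le i\},$$
and with $c_i$ in place of $\rho$. Since $y_i=(1-s_\theta)y_{i-1}$, its conclusion is Eq (S.12).

At a point with $\widehat\phi=l\le m$, we have $y_l=0$, and therefore
$$\widehat W_l=\sum_{i\le l}(y_{i-1}-y_i)\widehat W_l\le\sum_{i\le m}(y_{i-1}-y_i)\widehat W_i.$$
Where $\widehat\phi=\mathcal I$, we have $\widehat W_{\widehat\phi}=0$. Summing Eq (S.12) over $i$ thus gives $\int\widehat W_{\widehat\phi}\le\rho\int\widehat W_\psi$.

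Finally, $\eta$ and $\widehat\eta$ are both probability vectors, so $|\int\widehat W_\phi-R^c(\phi)|\le\Delta$ for every classifier $\phi$. Therefore
$$R^c(\widehat\phi)\le\rho R^c(\psi)+(1+\rho)\Delta.$$
Taking the infimum over $\psi$ proves Eq (6). ∎
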